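# A Short Proof of the Regret Bound for Bandit-based Policy Adaptation

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent that knows several candidate environments must find out, while acting, which one it is in. Zhang, Qu, and Nakahira showed that exponential weighting of prediction errors does this on one trajectory with regret $O(\sqrt{H\log|\mathcal M|})$, where $H$ is the horizon and $\mathcal M$ is the set of candidate MDPs. Their proof passes through an auxiliary online learning problem and its potential function. We give a proof that needs neither: the probability of selecting any fixed wrong MDP decays geometrically, and we sum the series. The proof is self-contained and gives the same constant for the same algorithm. It also covers every larger learning rate, and gives regret independent of $H$ at learning rate one.**

## I. INTRODUCTION

A controller is often deployed with a library of models and a policy for each, but without knowing which model is correct. If the system cannot be reset, every step spent on a wrong policy may cost reward.

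Zhang, Qu, and Nakahira [1] address this problem for Markov decision processes (MDPs). Their algorithm scores each model by its prediction errors and samples a model from the resulting exponential weights. Their regret proof has four parts. It shows that the true model minimizes the expected error, bounds an auxiliary regret in these errors with a log-sum-exp potential, converts that regret into a count of wrong selections, and converts the count into lost reward with a family of hybrid trajectories.

The potential argument is designed for arbitrary loss sequences. Here, however, each wrong model falls behind the true one in expectation at every step, whatever action is taken. Each wrong model can therefore be analyzed alone.

### A. Contribution

- We prove the main theorem of [1], with its exact constant, from a one-step estimate for a single wrong model and a geometric series. We invoke no lemma of [1], no online learning theorem, and no concentration theorem.
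- The proof applies to every learning rate at or above the one used in the proof in [1]. With no extra argument, it gives a bound independent of the horizon at a constant learning rate.

### B. Related Work

**Exponential weights** are usually analyzed through the worst-case regret bound for Hedge [2]. The only earlier proof of the present theorem that we know is that of [1], which follows this route. Quoting the Hedge bound would shorten its text but leave the potential argument inside the citation. Mourtada and Gaïffas [3] study Hedge when one expert leads by a gap. They divide time into an initial phase, controlled by the worst-case bound, and a later phase in which the weights concentrate. We borrow this division. Because we count wrong selections, our initial phase is bounded simply by its length.

**Multi-model reinforcement learning** contains the work closest to ours in method. Muehlebach, He, and Jordan [4] sample nonlinear models by a softmax of their prediction errors, and bound the probability of a wrong model under persistent excitation. Comparing a wrong model with the true one through an exponential moment is an idea used there, and it goes back to Chernoff [5]. We claim no novelty for it. Our contribution is to show that it replaces the online learning part of [1] with no loss in the constant. A weaker form of separation, which calls for deliberate exploration, is studied in [6].

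**Performance difference** arguments relate regret to advantages. We use, and reprove, the identity of Kakade and Langford [7]. Charging a bounded advantage to each wrong action is the reduction used by Ross, Gordon, and Bagnell [8].

## II. PROBLEM FORMULATION

The setting is that of [1]. A finite family $\mathcal M$ of MDPs shares discrete state and action spaces $\mathcal S,\mathcal A$, an initial state $s_0$, and a horizon $H$. For each $m\in\mathcal M$, the agent knows the transition kernel $P^m$, the rewards $r_h^m(s,a)\in[0,1]$, and a deterministic policy $\pi_h^m:\mathcal S\to\mathcal A$.

The environment is an unknown $m^*\in\mathcal M$. At step $h$, the agent takes action $a_h$, moves to $s_{h+1}\sim P^{m^*}(\cdot|s_h,a_h)$, and observes the noisy reward

$$y_h=r_h^{m^*}(s_h,a_h)+w_h.$$

Let $V_h$ and $Q_h$ be the value functions of $\pi^{m^*}$ in $m^*$. That is, $V_H=0$ and

$$Q_h(s,a)=r_h^{m^*}(s,a)+\sum_{s'}P^{m^*}(s'|s,a)V_{h+1}(s'),\qquad V_h(s)=Q_h\big(s,\pi_h^{m^*}(s)\big).\tag{1}$$

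The regret is

$$\mathcal R_H=V_0(s_0)-\mathbb E\sum_{h=0}^{H-1}r_h^{m^*}(s_h,a_h).$$

The endpoints of the time index vary between displays in [1]. We use $h=0,\dots,H-1$ throughout, as in its definition of regret.

## III. NOTATION

Write $M=|\mathcal M|$. We take $M\ge2$, since otherwise the regret is zero. Logarithms are natural. The symbol $\mathbb E_h$ denotes expectation given the whole history up to and including the choice of $a_h$.

## IV. ALGORITHM DESIGN

We analyze the algorithm of [1] without modification.

*Definition 1:* Let $\rho^m(\cdot|s,a)=P^m(\cdot|s,a)/\|P^m(\cdot|s,a)\|_2$. The observation error of model $m$ at step $h$ is

$$\tilde\epsilon_h^m=\big(y_h-r_h^m(s_h,a_h)\big)^2+1-\rho^m(s_{h+1}|s_h,a_h).$$

**Algorithm 1** (from [1], with learning rate $\eta>0$)

Set $S_0^m=0$ for all $m$. For $h=0,\dots,H-1$:

1. Draw $m_h$ from the distribution $p_h(m)\propto\exp(-\eta S_h^m)$.
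2. Play $a_h=\pi_h^{m_h}(s_h)$, and observe $y_h$ and $s_{h+1}$.
3. Set $S_{h+1}^m=S_h^m+\tilde\epsilon_h^m$ for all $m$.

## V. PERFORMANCE GUARANTEE

The following are Assumptions 2–4 of [1]. Its first assumption, on the relative optimality of the policies, is not needed.

*Assumption 1 (noise):* The $w_h$ are i.i.d., have mean zero, are independent of the other randomness, and satisfy $|w_h|<C$ almost surely.

*Assumption 2 (advantage):* For some $d>0$, we have $V_h(s)-Q_h(s,a)\le d$ for all $(s,a,h)$.

*Assumption 3 (separation):* For some $c>0$, all $m\ne m^*$, and all $(s,a,h)$,

$$\big(r_h^m(s,a)-r_h^{m^*}(s,a)\big)^2+\big\langle P^{m^*}(\cdot|s,a),\ \rho^{m^*}(\cdot|s,a)-\rho^m(\cdot|s,a)\big\rangle>c^2.$$

Appendix C explains why this assumption is imposed at every action. Define

$$B=5+4C+C^2,\qquad \eta_0=\frac1B\sqrt{\frac{\log M}{H}}.$$

*Theorem 1:* Under Assumptions 1–3, Algorithm 1 with any $\eta\ge\eta_0$ satisfies

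$$\mathcal R_H\le\frac{2d}{c^2}\,(5+4C+C^2)\sqrt{H\log|\mathcal M|}.$$

Two learning rates appear in [1]. Its appendix uses $\eta_0$, while its Theorem 2 names the larger value $\sqrt{\log M/((2+C+C^2)H)}$. Theorem 1 covers both, so it contains [1, Theorem 1] under either choice. The same proof gives the following.

*Corollary 1:* Under Assumptions 1–3, any $\eta\ge c^2/(2B^2)$, and in particular $\eta=1$, gives

$$\mathcal R_H\le \frac{4dB^2\log M}{c^4}\qquad\text{for every }H.$$

## VI. PROOF OUTLINE

The proof has two steps, given in full in Appendices A and B.

**Step 1.** We fix one wrong model and compare its weight with that of $m^*$. The other models matter only through the actions played, and Assumption 3 holds for all actions.

*Lemma 1:* Suppose Assumptions 1 and 3 hold. Let $0<\lambda\le\min\{\eta,\ c^2/(2B^2)\}$ and $\gamma=\frac78\lambda c^2$. Then $\gamma\le\frac18$, and

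$$\mathbb P(m_h=m)\le(1-\gamma)^h\qquad\text{for all }m\ne m^*\text{ and }0\le h<H.$$

**Step 2.** We add up these probabilities. After about $\log(M-1)/\gamma$ steps, the decay has absorbed the number of wrong models. All later steps together contribute at most $1/\gamma$ wrong selections in expectation, and each wrong selection costs at most $d$.

This route removes the auxiliary regret of [1], the potential that bounds it, and its conversion into a count of mistakes. It also avoids a delicate point. The errors depend on $m_h$ through $a_h$, so $\mathbb E[\tilde\epsilon_h^{m_h}]$ need not equal $\mathbb E[\sum_mp_h(m)\tilde\epsilon_h^m]$. The passage from (23) to (26) in [1] identifies the two, which can be repaired by defining the auxiliary regret with the latter. Neither quantity occurs in our proof.

## VII. CONCLUSION

The regret bound of [1] follows from the geometric decay of the probability of each wrong model. This view also shows that the factor $\sqrt H$ comes only from the small learning rate. Under the same assumptions, the untuned choice $\eta=1$ has bounded regret.

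## APPENDIX

### A. Proof of Lemma 1

*Proof:* Fix $m\ne m^*$. Put $D_h=S_h^m-S_h^{m^*}$ and $\delta_h=r_h^{m^*}(s_h,a_h)-r_h^m(s_h,a_h)$. By Definition 1,

$$X_h:=D_{h+1}-D_h=\delta_h^2+2\delta_hw_h+(\rho^{m^*}-\rho^m)(s_{h+1}|s_h,a_h).$$

Thus $|X_h|\le2+2C\le B/2$, and Assumptions 1 and 3 give $\mathbb E_hX_h\ge c^2$. In particular $c^2\le B/2$, so both $\gamma$ and $|\lambda X_h|$ are at most $\lambda B/2\le c^2/(4B)\le 1/8$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\lambda B^2\le c^2/2$,

$$\mathbb E_h\,e^{-\lambda X_h}\le1-\lambda c^2+\tfrac14\lambda^2B^2\le1-\gamma.$$

Iterating from $D_0=0$ gives $\mathbb E\,e^{-\lambda D_h}\le(1-\gamma)^h$. Finally, because $0<\lambda\le\eta$,

$$p_h(m)\le\min\Big\{1,\frac{p_h(m)}{p_h(m^*)}\Big\}=\min\{1,e^{-\eta D_h}\}\le e^{-\lambda D_h}.$$

Taking expectations proves the lemma. □

### B. Proof of Theorem 1 and Corollary 1

*Proof:* By (1), $Q_h(s_h,a_h)=r_h^{m^*}(s_h,a_h)+\mathbb E_hV_{h+1}(s_{h+1})$. Telescoping gives

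$$\mathcal R_H=\sum_{h=0}^{H-1}\mathbb E\big[V_h(s_h)-Q_h(s_h,a_h)\big]\le d\sum_{h=0}^{H-1}\mathbb P(m_h\ne m^*),\tag{2}$$

because the bracket is zero when $m_h=m^*$ and is always at most $d$.

Take $\lambda,\gamma$ as in Lemma 1, and let $n=\lceil\log(M-1)/\gamma\rceil$, so that $(M-1)(1-\gamma)^n\le1$. Adding the bound of Lemma 1 over the wrong models gives $\mathbb P(m_h\ne m^*)\le(1-\gamma)^{h-n}$ for $h\ge n$. Bounding the earlier probabilities by one, we get

$$\frac{\mathcal R_H}{d}\le n+\frac1\gamma\le\frac{\log(M-1)+9/8}{\gamma}\le\frac{7\log M}{4\gamma}=\frac{2\log M}{\lambda c^2}.\tag{3}$$

The second inequality uses $\gamma\le1/8$. The third holds because $\frac74\log x-\log(x-1)$ is minimized over $x>1$ at $x=7/3$, where it equals $1.195\ldots>9/8$.

If $\eta_0\le c^2/(2B^2)$, then (3) with $\lambda=\eta_0$ is exactly Theorem 1. Otherwise the claimed bound, which equals $dH\cdot2B^2\eta_0/c^2$, exceeds $dH$ and follows from (2).

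Corollary 1 is (3) with $\lambda=c^2/(2B^2)$. This value is below one because $c^2\le B/2$. □

### C. Why separation is imposed at every action

This remark is not part of the proof. The separation inequality in [1] is stated and used for all $(s,a,h)$, but the sentence introducing it mentions only steps with a wrong action. The theorem would be false if separation were required only at those steps.

Take one state, two actions $a,b$, two models $m^*,m$, and no noise. Let

$$r^{m^*}(a)=r^m(a)=\tfrac12,\qquad r^{m^*}(b)=0,\qquad r^m(b)=1,$$

with the optimal policies $\pi^{m^*}=a$ and $\pi^m=b$. We may take $C=1$ and $d=\frac12$, and separation holds at the wrong action $b$ with $c^2=\frac12$.

Each play of $b$ costs $\frac12$ and adds one to $S^m-S^{m^*}$, while a play of $a$ adds nothing. Let the process continue past the horizon. After $j$ plays of $b$, the wait for the next one has mean $1+e^{\eta j}$.

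For $\eta=\eta_0$ and $k=\lfloor\log H/(4\eta)\rfloor$, the time of the $k$th play therefore has mean at most $k(1+H^{1/4})=o(H)$. By Markov's inequality, this play occurs before the horizon with probability tending to one. Hence $\mathcal R_H\ge(\frac12-o(1))k=\Omega(\sqrt H\log H)$, which exceeds the bound of Theorem 1 for large $H$.
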